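# Exact range of the robustified dynamic Orlicz risk given only the distribution of the loss

Claude

*Autonomous unpublished manuscript*

**Abstract** The robustified dynamic Orlicz risk with a power Young function and a Kullback–Leibler penalty evaluates a loss driven by Poisson jumps through an entropy-dependent discount. Losses with the same distribution can receive different values because they become known in different ways. We determine how different, when no deadline is imposed on the loss. For every distribution with compact support in $(0,\infty)$, the possible values form a closed interval. Its endpoints are given by two scalar integral equations and are attained by losses that are settled at the first jump. For an arbitrary distribution on $[0,\infty)$, the infimum is within a factor of two of the $L^q$ norm with $q=\psi/(1-e^{-\psi})$, where $\psi$ is the uncertainty aversion. The supremum is within a factor of two of an exponential Orlicz norm. For compactly supported distributions, the same equations give the supremum and infimum, over all finite filtrations, of any smooth nested certainty equivalent that satisfies a monotonicity and a fanning condition. They also bound the discounted value of a running disutility, and this bound is sharp as the discount rate vanishes.

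## 1. Introduction

### 1.1 Problem background

Environmental damage is often reported as a distribution, such as a table of exceedance probabilities or a duration curve. Such a report omits the dynamics that produce the damage. It is therefore useful to know what the distribution alone implies about a dynamic risk index.

Robust Orlicz premia were introduced by Bellini, Laeven, and Rosazza Gianin [2,3]. Yoshioka et al. [1] applied them to jump-driven population dynamics. They found that uncertainty aversion acts as an additional discount rate, proportional to the relative entropy of the distorted jumps. Under Brownian noise, such a discount only changes an exponent: the value of a loss is its $L^{1+\psi}$ norm (see [4–6] for this mechanism). Under jumps, the distribution no longer determines the value. This suggests the following question.

*If two sites have the same distribution of loss, how far apart can their robust Orlicz risks be, and which ways of resolving the loss are extremal?*

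Several results are related. Kupper and Schachermayer [7] showed that time consistency and law invariance essentially force the entropic risk measure. Beiglböck, Pesenti, and Sylvestre [8] recently characterized the time-consistent risk measures that depend on the law together with its information structure. These results explain why timing matters, but they do not quantify its effect. Xu, Xu, and Zhou [9] minimized a $g$-expectation over terminal variables with a given law, and obtained explicit answers for special Brownian drivers. In decision theory, Dillenberger [10] characterized the recursive preferences for which one-shot resolution is always best, and Duraj and He [11] studied optimal disclosure under news utility. To the best of our knowledge, the exact range has not been found for the risk of [1] or for general nested Orlicz premia.

### 1.2 Objectives and contributions

We answer the question as follows.

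- For laws with compact support in $(0,\infty)$, we find the exact range and construct extremal losses (Propositions 1 and 2).
- For all laws on $[0,\infty)$, we identify the two envelopes and obtain necessary and sufficient conditions for finiteness (Proposition 3).
- For compactly supported laws, we solve the corresponding discrete-time problem for a class of nested certainty equivalents (Proposition 4). These are betweenness functionals [12] that satisfy the fanning hypothesis of Machina [13].
- We bound the value function of [1] by means of the occupation law of the disutility (Proposition 5).

The closest work in method is that of Hobson and Klimmek [14] on variance swaps. Their extremal models are one-jump martingales related to the Perkins embedding [15], and their dual certificates are indexed by monotone functions. We borrow both ideas. Their objective is linear in the law of a martingale with a known initial value. Here the value process is not a martingale, its drift is nonlinear in its jumps, and its initial value is the unknown. Our test functions are analogous to the $g$-convex functions of Jia and Peng [16].

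Section 2 sets up the model, Section 3 states the results, and Section 4 applies them. Section 5 concludes. All proofs are in Appendix A.

## 2. Mathematical model

### 2.1 Jump noise and uncertainty

Let $N$ be a marked Poisson process on $[0,\infty)$ with intensity $\lambda>0$ and jump times $\tau_1<\tau_2<\cdots$. Its marks $z_i$ have a probability density $P$. Let $(\mathcal F_t)$ be its completed natural filtration. Fix $\psi>0$ and put $D(\phi)=\phi\ln\phi-\phi+1$.

A *distortion* is a positive predictable field $\phi_t(z)$ with $\int_0^t\int D(\phi_s(z))P(z)\,dz\,ds<\infty$ almost surely for all $t$. It multiplies the jump intensity by $\phi$ and adds the discount rate $\lambda\psi^{-1}\int D(\phi_t(z))P(z)\,dz$, as in Eqs. (35)–(36) of [1]. The product of the likelihood ratio and this discount factor is

$$
\Gamma_t=\prod_{\tau_i\le t}\phi_{\tau_i}(z_i)\,\exp\left(-\lambda\int_0^t\!\!\int\Big\{\phi_s(z)-1+\frac{D(\phi_s(z))}{\psi}\Big\}P(z)\,dz\,ds\right). \tag{1}
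$$

It is a nonnegative supermartingale, so it has a limit $\Gamma_\infty$.

### 2.2 Robust Orlicz risk

A *loss* is a nonnegative $\mathcal F_\infty$-measurable random variable $Y$. Its risk is

$$
\mathcal R(Y)=\sup_\phi\mathbb E[\Gamma_\infty Y]. \tag{2}
$$

This is the functional of [1] for a lump loss. With the Young function $x^p$, the Orlicz risk of a disutility $W$ is $\mathcal R(W^p)^{1/p}$, so we absorb $p$ into the loss.

The functional $\mathcal R$ is monotone and sublinear, preserves constants, and is continuous along increasing sequences. If $Y$ is $\mathcal F_t$-measurable, then $\mathcal R(Y)=\sup_\phi\mathbb E[\Gamma_tY]$. Our lower estimates use only bounded distortions, so the further integrability condition on $\phi$ in [1] may be added without changing the results.

For a law $\mu$ on $[0,\infty)$, we study

$$
R_-(\mu)=\inf_{Y\sim\mu}\mathcal R(Y),\qquad R_+(\mu)=\sup_{Y\sim\mu}\mathcal R(Y).
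$$

The static robust Orlicz risk is

$$
\|\mu\|_{\rm st}=\inf\Big\{h>0:\int e^{\psi(y/h-1)}\mu(dy)\le1\Big\}.
$$

By the Gibbs variational principle, it equals $\sup_{\mathbb Q}\mathbb E_{\mathbb Q}[Y]/(1+\psi^{-1}\mathrm{KL}(\mathbb Q|\mathbb P))$ over measures $\mathbb Q$ of finite relative entropy. We write $\|\mu\|_r=(\int y^r d\mu)^{1/r}$.

### 2.3 Local kernel

A jump of the value from $h>0$ to $y\ge0$ enters the Hamilton–Jacobi–Bellman (HJB) equation of [1] through

$$
L(y,h)=\max_{\phi>0}\Big\{\phi(y-h)-\frac h\psi D(\phi)\Big\}=\frac h\psi\left(e^{\psi(y/h-1)}-1\right). \tag{3}
$$

The maximizer is $\phi=e^{\psi(y/h-1)}$. In particular,

$$
L(0,h)=-\frac hq,\qquad q:=\frac{\psi}{1-e^{-\psi}}\in(1,1+\psi). \tag{4}
$$

The core of the analysis uses only the following properties. Here $L_y$ and $L_h$ are the partial derivatives in the first and second arguments.

***Assumption 1*** *The kernel $L\in C^2([a,b]^2)$ satisfies $L(h,h)=0$, $L_y(h,h)=1$, $L_y>0$, and $L_h<0$. Moreover, $j(y,h):=-\partial_h\ln L_y(y,h)$ is nondecreasing in $y$.*

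The last requirement is the fanning condition. It says that $L(\cdot,h)$ is more convex when $h$ is smaller.

***Remark 1*** Let $0<a<b$. The kernel (3) satisfies Assumption 1, with $j=\psi y/h^2$ and $L_h\le-1/q$. So does $h(\Phi(y/h)-1)/\Phi'(1)$ for a Young function $\Phi$ with $\Phi(0)=0$ and $\Phi(1)=1$, provided that on $(0,\infty)$ it is $C^2$, $\Phi'>0$, and $r\Phi''(r)/\Phi'(r)$ is nondecreasing.

## 3. Mathematical analysis

### 3.1 Equations for the endpoints

Let $\mu$ be a law on $[a,b]$ whose support contains $a$ and $b$, where $a<b$. For $v\in[0,1]$, set

$$
Q_+(v)=\max\{y\in[a,b]:\mu([y,b])\ge v\},\qquad Q_-(v)=\min\{y\in[a,b]:\mu([a,y])\ge v\}.
$$

***Definition 1*** *A solution of the upper equation is a number $c\in(a,b)$ and a nondecreasing function $v:[a,c]\to[0,1]$ such that, with $T=Q_+\circ v$,*

$$
v(x)=\int_a^x\frac{v(r)+\mu([a,r])}{L(T(r),r)}\,dr,\qquad \mu((c,b])\le v(c)\le\mu([c,b]). \tag{5}
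$$

*A solution of the lower equation is a number $c\in(a,b)$ and a nonincreasing function $v:[c,b]\to[0,1]$ such that, with $T=Q_-\circ v$,*

$$
v(x)=\int_x^b\frac{v(r)+\mu([r,b])}{-L(T(r),r)}\,dr,\qquad \mu([a,c))\le v(c)\le\mu([a,c]). \tag{6}
$$

Thus one integrates an ordinary differential equation from one end of the support until $x$ meets $T(x)$, which approaches from the other end.

***Definition 2*** *Let $U:[a,b]\to\mathbb R$ be increasing and Lipschitz with a Lipschitz inverse. It is an upper test function if, for every $x$, there is $\gamma>0$ such that*

$$
U(y)-U(x)\ge\gamma L(y,x)\quad\text{for all }y\in[a,b]. \tag{7}
$$

*It is a lower test function if the same holds with the inequality reversed.*

**Proposition 1** *Under Assumption 1, both (5) and (6) have a solution. Every solution has the following properties.*

*(a) There are an absolutely continuous $h:(0,1]\to[a,b]$ and a probability kernel $\pi_s$ carried by $\{h(s),T(h(s))\}$ such that $h(1)=c$, $\int_0^1\pi_s\,ds=\mu$, and*

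$$
s\,h'(s)=\int L(y,h(s))\,\pi_s(dy)\quad\text{a.e.} \tag{8}
$$

*For (5), $\pi_s$ is the point mass at $a$ when $s\le\mu(\{a\})$. For (6), it is the point mass at $b$ when $s\le\mu(\{b\})$.*

*(b) There is a test function $U$, upper for (5) and lower for (6), with $\int U\,d\mu=U(c)$.*

We denote the values of $c$ in (5) and (6) by $c_+(\mu)$ and $c_-(\mu)$. The proof of Proposition 4 applies to any solution, so it also shows that these numbers are unique. For a point mass at $x$, we put $c_\pm=x$.

### 3.2 Range of the risk

The kernel is (3) from now on, except in Section 3.4. A *first-jump loss* is a function of $(\tau_1,z_1)$. The next proposition is the main result.

**Proposition 2** *Let $\mu$ have compact support in $(0,\infty)$ and not be a point mass. Then*

$$
\{\mathcal R(Y):Y\sim\mu\}=[\,c_-(\mu),\,c_+(\mu)\,],
$$

*and every value in this interval is attained by a first-jump loss. Moreover,*

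$$
c_+=\min_{U\text{ upper}}U^{-1}\Big(\int U\,d\mu\Big),\qquad c_-=\max_{U\text{ lower}}U^{-1}\Big(\int U\,d\mu\Big),\qquad c_-<\|\mu\|_{1+\psi}<c_+. \tag{9}
$$

The interval does not depend on $\lambda$ or $P$. The Brownian value always lies strictly inside it.

***Remark 2*** For the maximizing loss, the assessed risk $h$ drifts downward while no jump occurs. At the first jump, the loss is fixed either at $h$ or at the higher level $T(h)$. The outcomes that remain possible lie in $[a,h]\cup[T(h),b]$, and the gap between these two pieces widens over time. For the minimizing loss, $h$ drifts upward and $T(h)$ lies below it. In both cases, moderate outcomes are excluded first and extreme outcomes last.

### 3.3 General distributions

For $n\ge2$, let $\mu_n$ be the image of $\mu$ under $y\mapsto\min\{\max\{y,1/n\},n\}$.

**Proposition 3** *For every law $\mu$ on $[0,\infty)$, $R_\pm(\mu)=\lim_n c_\pm(\mu_n)$ in $[0,\infty]$, and*

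$$
\|\mu\|_q\le R_-(\mu)\le2\|\mu\|_q, \tag{10}
$$

$$
\|\mu\|_{\rm st}\le R_+(\mu)\le K_\psi\|\mu\|_{\rm st},\qquad K_\psi:=1+\frac{\ln(2-e^{-\psi})}{\psi}\le2. \tag{11}
$$

*Some loss with law $\mu$ has finite risk if and only if $\int y^q d\mu<\infty$. All losses with law $\mu$ have finite risk if and only if $\int e^{\varepsilon y}d\mu<\infty$ for some $\varepsilon>0$.*

Between these two conditions, which is where lognormal losses lie, even the finiteness of the risk depends on the timing.

### 3.4 Recursive formulation

On any probability space, let $\mathcal G_0\subset\cdots\subset\mathcal G_m$ be a filtration with $\mathcal G_0$ trivial, and let $Y\sim\mu$ be $\mathcal G_m$-measurable. Define $\mathcal G_n$-measurable variables $F_n\in[a,b]$ by

$$
F_m=Y,\qquad \mathbb E[L(F_{n+1},F_n)\mid\mathcal G_n]=0. \tag{12}
$$

They are uniquely determined because $L_h<0$. For the kernel (3), each step is a conditional static robust Orlicz risk, as in the recursion (21) of [1] without running terms or discounting. For the other kernels of Remark 1, $F_0$ is the nested Orlicz premium.

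**Proposition 4** *Let $L$ satisfy Assumption 1 and let $\mu$ be as in Section 3.1. Then $c_-\le F_0\le c_+$ for every $m$ and every filtration. For $m\ge2$, each endpoint is within $C\ln m/m$ of $F_0$ for some $m$-stage filtration, where $C$ depends only on $L$, $a$, and $b$.*

Hence $c_+$ and $c_-$ are the supremum and infimum over all multi-stage lotteries that reduce to $\mu$.

### 3.5 Running disutility

We now add a process $Z$ that is independent of $N$ and free of uncertainty, such as the intervention clock of [1]. Distortions may be predictable for the joint filtration. For a progressively measurable disutility $\xi\ge0$ and a discount rate $\delta>0$, set

$$
V=\sup_\phi\mathbb E\int_0^\infty e^{-\delta t}\Gamma_t\,\xi_t\,dt,\qquad \mu(A)=\delta\int_0^\infty e^{-\delta t}\,\mathbb P(\xi_t\in A)\,dt.
$$

We call $\mu$ the occupation law of $\xi$.

**Proposition 5** *It holds that*

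$$
\int y\,\mu(dy)\le\delta V\le R_+(\mu).
$$

*For each $\mu$ and $\delta$, the lower bound is attained by a deterministic $\xi$. For fixed $\mu$ and $\lambda$, the supremum of $\delta V$ over all $\xi$ with occupation law $\mu$ tends to $R_+(\mu)$ as $\delta\to0$.*

## 4. Application

### 4.1 Rare damage

Suppose that a unit loss occurs with probability $\theta\in(0,1)$. For masses $1-\theta$ at $a>0$ and $\theta$ at $b$, the function $T$ can be taken constant, and (5)–(6) reduce to

$$
\int_a^{c_+}\frac{dx}{L(b,x)}=-\ln(1-\theta),\qquad \int_{c_-}^b\frac{dx}{-L(a,x)}=-\ln\theta.
$$

Taking $b=1$ and $a\to0$, Proposition 3 gives

$$
R_-=\theta^{1/q},\qquad R_+=\frac{\psi}{\psi+x_\theta},\quad\text{where}\quad\int_{x_\theta}^\infty\frac{\psi\,dr}{(\psi+r)(e^r-1)}=-\ln(1-\theta).
$$

Interpret the jumps as floods. The minimum is attained when the damage is caused by the *absence* of a flood during a season of suitable length, as with vegetation overgrowth. The maximum is attained when it is caused by the *occurrence* of a flood during such a season.

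For $\psi=1$ and $\theta=0.01$, the two values are about $0.054$ and $0.25$, whereas the Brownian value is $0.1$. As $\theta\to0$, $R_+\sim\psi/\ln(1/\theta)$, so $R_+/R_-$ is unbounded.

### 4.2 Aquatic vegetation management

Fix a feedback policy $\mathbf u$ in the macrophyte model of [1], and use its notation. Compensating the intervention times shows that the objective (35) there is $V$ with $\xi_t=f^p(X_t)+\lambda_Zg^p(\mathbf u_t)$.

For the nominal values $p=2$ and $\psi=10$ of that study, $K_\psi<1.07$. Propositions 3 and 5 then bound the Orlicz risk of the policy:

$$
V^{1/2}\le1.035\,\big(\|\mu\|_{\rm st}/\delta\big)^{1/2}.
$$

The right-hand side involves only the occupation law under the benchmark model. No HJB equation has to be solved.

## 5. Conclusions

For a loss with compact support in $(0,\infty)$, the distribution determines an interval of robust Orlicz risks. Its endpoints were computed from two scalar equations and were attained by first-jump losses. For general distributions, the two envelopes were shown to be equivalent to an $L^q$ norm and an exponential Orlicz norm.

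The sharpness statements concern all losses or disutilities built from the noise, rather than a prescribed family of differential equations. We did not determine the exact range under a fixed deadline or a fixed ratio $\delta/\lambda$, where the bounds remain valid. Kernels that violate the fanning condition also remain to be studied.

## Appendix A: Proofs of Propositions

### Proof of Proposition 1

We treat (5) first and write $Q=Q_+$.

*Step 1: existence.* Extend $Q$ by $Q(v)=a$ for $v\in(1,\infty]$. Then $Q$ is nonincreasing and left-continuous. For $y\in(a,b]$, we have $Q(v)\ge y$ if and only if $v\le\mu([y,b])$.

For $x\in(a,b]$, put
$$
\Theta(x,v)=\frac{v+\mu([a,x])}{L(Q(v),x)}\ \text{ if }Q(v)>x,\qquad\Theta(x,v)=\infty\ \text{ otherwise}.
$$
Since $\mu([a,x])>0$, this is nondecreasing and left-continuous in $v$, with values in $(0,\infty]$. The iterates $v_0=0$ and $v_{n+1}(x)=\int_a^x\Theta(r,v_n(r))\,dr$ therefore increase to a nondecreasing, left-continuous $v:[a,b]\to[0,\infty]$ with
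$$
v(x)=\int_a^x\Theta(r,v(r))\,dr.
$$

We claim:

$(\ast)$ If $v(x_0)<\mu((x_0,b])$, then $Q(v(x))>x$ for some $x>x_0$.

Choose $y>x_0$ with $v(x_0)<\mu([y,b])$. On $(x_0,(x_0+y)/2]\times[0,\mu([y,b])]$, the function $\Theta$ is bounded by a constant $C$. By induction,
$$
v_n(x)\le v(x_0)+C(x-x_0)\le\mu([y,b])
$$
on a right neighborhood of $x_0$ that does not depend on $n$. There $Q(v(x))\ge y>x$, which proves $(\ast)$.

Let $c=\sup\{x:Q(v(x))>x\}$. By $(\ast)$ at $x_0=a$, we have $c>a$. Monotonicity gives $Q(v(x))\ge c$ for $x<c$, and hence $v(c)\le\mu([c,b])$. If $c=b$, then $\Theta(r,v(r))\ge\mu([a,r])/L(b,r)$ is not integrable at $b$, which contradicts $v(c)\le1$. Thus $c<b$, and $(\ast)$ at $x_0=c$ gives $v(c)\ge\mu((c,b])$. This proves (5).

*Step 2: part (a).* Take any solution of (5). Then $T$ is nonincreasing and $T\ge c$.

Let $\beta$ be the image of the measure $dv$ under $T$. It is also the image of Lebesgue measure on $(0,v(c))$ under $Q$. By the last condition in (5), $\beta$ equals $\mu$ on $(c,b]$, is at most $\mu$ at $c$, and vanishes below $c$. Hence $\alpha=\mu-\beta$ is a nonnegative measure on $[a,c]$, and $\eta=\alpha+dv$ is a probability measure on $[a,c]$.

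Put $\sigma(x)=\eta([a,x])$. For $x<c$ we have $\sigma(x)=v(x)+\mu([a,x])$, so

$$
L(T(x),x)\,dv(x)=\sigma(x)\,dx. \tag{13}
$$

Let $w=dv/d\eta\in[0,1]$, which vanishes at the atoms of $\eta$. Let $h(s)=\min\{x:\sigma(x)\ge s\}$. Let $\pi_s$ give mass $w(h(s))$ to $T(h(s))$ and the remaining mass to $h(s)$. Then $\int_0^1\pi_s\,ds=\alpha+\beta=\mu$. Since $dv$ charges every subinterval of $(a,c)$, we have $h(1)=c$.

If $h(s)$ is not an atom of $\eta$, then $s=\sigma(h(s))$. Therefore, by (13),

$$
\int_0^{s_0}\frac{w(h(s))\,L(T(h(s)),h(s))}{s}\,ds=\int_a^{h(s_0)}\frac{L(T(x),x)}{\sigma(x)}\,dv(x)=h(s_0)-a. \tag{14}
$$

This proves absolute continuity and (8). If $s\le\mu(\{a\})$, then $h(s)=a$ and $w(a)=0$.

*Step 3: part (b).* Since $L_h(x,x)=-1$,

$$
1+L_h(y,x)=-\int_x^yj(r,x)L_y(r,x)\,dr=:-\kappa(y,x)L(y,x).
$$

Thus $\kappa(y,x)$ is a weighted mean of $j(\cdot,x)$ between $x$ and $y$, and we set $\kappa(x,x)=j(x,x)$. It is bounded, and it is nondecreasing in $y$ by Assumption 1.

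For $x\in[a,c]$ and $y\in[a,b]$, define

$$
g(x)=\exp\Big(-\int_x^c\kappa(T(r),r)\,dr\Big),\qquad u(x)=-\int_x^cg(r)\,dr,
$$

$$
A(y,x)=u(x)+g(x)L(y,x),\qquad U(y)=\max_{x\in[a,c]}A(y,x).
$$

The slopes of $A(\cdot,x)$ lie in a fixed compact subset of $(0,\infty)$. Hence $U$ is increasing and Lipschitz with a Lipschitz inverse. For almost every $x$,

$$
\partial_xA(y,x)=g(x)\,L(y,x)\,\{\kappa(T(x),x)-\kappa(y,x)\}.
$$

If $y\le c$, the braces are nonnegative and $L(y,x)$ has the sign of $y-x$. The maximum is then at $x=y$, so $U=u$ on $[a,c]$.

If $y=T(x_0)$, then $L(y,x)\ge0$. The braces are nonnegative for $x<x_0$ and nonpositive for $x>x_0$. Hence $U(T(x_0))=A(T(x_0),x_0)$.

By (13) and Fubini's theorem,

$$
\int U\,d\mu=\int u\,d\alpha+\int\{u(x)+g(x)L(T(x),x)\}\,dv(x)=\int u\,d\eta+\int_a^cg\sigma\,dx=0=U(c).
$$

It remains to check (7). Given $x\in[a,b]$, choose a maximizer $x_0\le x$ of $A(x,\cdot)$. We may take $x_0=x$ if $x\le c$, and any maximizer otherwise. The ratio

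$$
\frac{L_y(r,x_0)}{L_y(r,x)}=\exp\int_{x_0}^xj(r,h)\,dh
$$

is nondecreasing in $r$ and equals $L_y(x,x_0)$ at $r=x$. Hence, for $y$ on either side of $x$,

$$
U(y)-U(x)\ge g(x_0)\int_x^yL_y(r,x_0)\,dr\ge g(x_0)L_y(x,x_0)\,L(y,x).
$$

*Step 4: the lower equation.* The kernel $\tilde L(y,h)=-L(-y,-h)$ satisfies Assumption 1 on $[-b,-a]$, because $\tilde j(y,h)=-j(-y,-h)$. Equation (6) is equation (5) for $\tilde L$ and the reflected law. Reflecting back, with $h=-\tilde h$ and $U(y)=-\tilde U(-y)$, preserves (8) and reverses (7). □

### Auxiliary lemmas

The kernel in both lemmas is (3). We call a nonnegative adapted càdlàg process $H$ *regular* if:

- it is absolutely continuous between the jump times;
- $H_{\tau_i}=\hat H_{\tau_i}(z_i)$ for a nonnegative predictable field $\hat H$ that vanishes when $H_{t-}=0$;
- $H$ and $\hat H$ are bounded on bounded time intervals.

With the convention $L(0,0)=0$, set

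$$
\mathcal D_tH=\dot H_t+\lambda\int L(\hat H_t(z),H_{t-})P(z)\,dz.
$$

**Lemma 1** *Let $Y$ be a loss and $0<a<b$.*

*(a) If $H$ is regular, $H_t\to Y$ a.s., and $\mathcal DH\le0$, then $\mathcal R(Y)\le H_0$.*

*(b) If $Y\in[a,b]$ and $U$ is an upper test function, then $\mathcal R(Y)\le U^{-1}(\mathbb EU(Y))$.*

*(c) For every $k>0$,*

$$
\mathcal R(Y)\le\frac k\psi\ln\mathbb E\,e^{\psi\max\{Y,k\}/k}. \tag{15}
$$

*Consequently, $\mathcal R$ is continuous under uniformly bounded convergence in probability.*

*(d) If $H$ is regular, $H,\hat H\in[a,b]$, $H_t\to Y$ a.s., and $\mathcal DH\ge0$, then $\mathcal R(Y)\ge H_0$.*

*(e) If $Y\in[a,b]$ and $U$ is a lower test function, then $\mathcal R(Y)\ge U^{-1}(\mathbb EU(Y))$.*

**Proof of Lemma 1** By (1) and the product rule, $\Gamma H$ is a local martingale plus the time integral of

$$
\Gamma_{t-}\Big[\dot H_t+\lambda\int\Big\{\phi_t(z)(\hat H_t(z)-H_{t-})-\frac{H_{t-}}\psi D(\phi_t(z))\Big\}P(z)\,dz\Big]\le\Gamma_{t-}\,\mathcal D_tH. \tag{16}
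$$

The inequality follows from (3).

(a) The process $\Gamma H$ is a nonnegative local supermartingale. Apply Fatou's lemma.

(b) Put $M_t=\mathbb E[U(Y)\mid\mathcal F_t]$. Every bounded martingale of $(\mathcal F_t)$ is the integral of a predictable field against the compensated jump measure [17, Chapter VIII]. Hence there is a predictable $\hat M\in[U(a),U(b)]$ with $M_{\tau_i}=\hat M_{\tau_i}(z_i)$ and
$$
\dot M=-\lambda\int(\hat M-M)P\,dz
$$
between jumps. The process $H=U^{-1}(M)$ is regular, with $\hat H=U^{-1}(\hat M)$, and it converges to $Y$.

Fix a time $t$ at which $M$ and $H$ are differentiable, and take $\gamma$ from (7) at $x=H_t$. The function $t'\mapsto M_{t'}-M_t-\gamma L(H_{t'},H_t)$ has an extremum at $t'=t$, so $\dot M_t=\gamma\dot H_t$. Therefore

$$
\mathcal D_tH=\lambda\int\Big\{L(\hat H_t,H_t)-\frac{U(\hat H_t)-U(H_t)}{\gamma}\Big\}P\,dz\le0, \tag{17}
$$

and (a) applies.

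(c) For each real $r$, the map $k\mapsto k(e^{r/k}-1)$ is nonincreasing. Hence $e^{\psi y/k}$ is an upper test function on every interval $[k,b]$. Applying (b) to $\max\{Y,k\}$ proves (15) for bounded $Y$, and monotone convergence gives the general case.

If $Y_n\to Y$ boundedly in probability, then (15) gives $\limsup_n\mathcal R(|Y_n-Y|)\le k$ for every $k>0$. Sublinearity completes the proof.

(d) Take $\phi=e^{\psi(\hat H/H_--1)}$ up to time $t$, and $\phi=1$ afterward. This distortion is bounded and gives equality in (16) up to time $t$. Thus $\mathcal R(H_t)\ge\mathbb E[\Gamma_tH_t]\ge H_0$. Let $t\to\infty$ and use (c).

(e) Repeat (b). The inequality in (17) is reversed, and (d) applies. □

The variable $S=e^{-\lambda\tau_1}$ is uniform on $(0,1)$. Since $z_1$ has a density, we can choose two independent uniform variables $\zeta,\zeta'$ that are functions of $z_1$.

**Lemma 2** *Let $h:(0,1]\to(0,\infty)$ be locally absolutely continuous. Let $\pi_s$ be a probability kernel on $[0,\infty)$ whose supports are uniformly bounded for $s$ away from zero, and assume (8). Let $y(s,\cdot)$ be the quantile function of $\pi_s$. Then $Y=y(S,\zeta)$ has law $\int_0^1\pi_s\,ds$, and $\mathcal R(Y)\le h(1)$. Equality holds if the values of $h$ and the supports of $\pi_s$ lie in a compact subset of $(0,\infty)$.*

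**Proof of Lemma 2** Set $H_t=h(e^{-\lambda t})$ for $t<\tau_1$, and $H_t=Y$ afterward. This process is regular and converges to $Y$, and (8) says that $\mathcal DH=0$. Apply Lemma 1(a) and (d). □

### Proof of Proposition 2

Proposition 1(b) and Lemma 1(b), (e) give $c_-\le\mathcal R(Y)\le c_+$ for every $Y\sim\mu$. Proposition 1(a) and Lemma 2 give losses $Y^\pm\sim\mu$, functions of $(S,\zeta)$, with $\mathcal R(Y^\pm)=c_\pm$. Applying Lemma 1(b), (e) to $Y^\pm$ with arbitrary test functions yields the two dual formulas in (9).

For $\theta\in[0,1]$, let $Y^\theta=Y^+$ if $\zeta'\le\theta$, and $Y^\theta=Y^-$ otherwise. This is a first-jump loss with law $\mu$. By Lemma 1(c), $\mathcal R(Y^\theta)$ is continuous in $\theta$, so it takes every value in $[c_-,c_+]$.

Finally, put $r=1+\psi$. For $x\ne h$ we have $L_y(x,h)=e^{\psi(x/h-1)}>(x/h)^\psi$. Integrating from $h$ to $y$ shows that
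$$
rh^{r-1}L(y,h)-(y^r-h^r)
$$
has the sign of $y-h$. In the upper construction, $\pi_s$ is carried by $[h(s),b]$. Hence (8) gives

$$
\frac{d}{ds}\big(s\,h(s)^r\big)=h^r+rh^{r-1}\int L(y,h)\,\pi_s(dy)\ge\int y^r\pi_s(dy).
$$

The inequality is strict on a set of positive measure, because $h$ is not constant. Integration gives $c_+^r>\int y^rd\mu$. The lower construction gives the opposite inequality for $c_-$. □

### Proof of Proposition 3

We may assume that $\mu$ is not a point mass. Write $Y_n=\min\{\max\{Y,1/n\},n\}$. Since $\min\{Y,n\}\le Y_n\le\min\{Y,n\}+1/n$,

$$
\mathcal R(Y_n)\le\mathcal R(Y)+1/n,\qquad\mathcal R(Y_n)\to\mathcal R(Y). \tag{18}
$$

The same statements hold for $\|\cdot\|_q$ and $\|\cdot\|_{\rm st}$.

*Step 1: the bounds (11).* Take $\pi_s\equiv\mu_n$ and $h\equiv\|\mu_n\|_{\rm st}$, which satisfy (8). By Lemma 2 and (18), the loss $Y\sim\mu$ obtained by applying the quantile function of $\mu$ to $\zeta$ has $\mathcal R(Y)=\|\mu\|_{\rm st}$.

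Conversely, let $k>\|\mu\|_{\rm st}$. Every $Y\sim\mu$ satisfies

$$
\mathbb Ee^{\psi\max\{Y,k\}/k}\le\mathbb Ee^{\psi Y/k}+e^\psi-1\le2e^\psi-1.
$$

Then (15) gives $\mathcal R(Y)\le K_\psi k$. Also $K_\psi\le2$, because $2-e^{-\psi}\le e^\psi$.

*Step 2: the lower bound in (10).* Put

$$
G(r)=\frac{e^{\psi(r-1)}-1}{\psi}-\frac{r^q-1}{q}.
$$

By (4), $G(0)=G(1)=0$. The derivative $G'$ has the sign of $\psi(r-1)-(q-1)\ln r$. This function is strictly convex, tends to $+\infty$ at $0$, and vanishes at $1$ with positive slope. Thus $G$ first increases, then decreases until $r=1$, and then increases. Hence $G\ge0$.

It follows that $y^q$ is a lower test function on every compact interval in $(0,\infty)$. Lemma 1(e) and (18) give $\mathcal R(Y)\ge\|\mu\|_q$.

*Step 3: the upper bound in (10).* Suppose that $k=\|\mu\|_q<\infty$. For $x\ge k$, put

$$
\sigma(x)=x^{-q}\int_{(x,\infty)}y^q\mu(dy)\le1.
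$$

Let $\eta$ be the probability measure on $[k,\infty)$ with $\eta((x,\infty))=\sigma(x)$. On $(k,\infty)$,

$$
\eta(dx)=\mu(dx)+q\,\sigma(x)x^{-1}dx.
$$

Let $w$ be the density of the last term with respect to $\eta$, and let $h(s)=\inf\{x\ge k:\sigma(x)\le s\}$. Let $\pi_s$ give mass $w(h(s))$ to $0$ and the remaining mass to $h(s)$. The change of variables used in (14) gives

$$
\int_{s_0}^1\frac{w(h(s))\,h(s)}{q\,s}\,ds=h(s_0)-k.
$$

By (4), this is (8) with $h(1)=k$. Lemma 2 yields a loss $W$ with $\mathcal R(W)\le k$ whose law agrees with $\mu$ on $(k,\infty)$.

On $\{W\le k\}$, use $\zeta'$ to replace $W$ by a draw from $\mu$ conditioned on $[0,k]$. The result $Y$ has law $\mu$ and satisfies $Y\le W+k$. Thus $\mathcal R(Y)\le2k$.

The finiteness criteria follow from Steps 1–3, because $\|\mu\|_{\rm st}<\infty$ exactly when $\mu$ has an exponential moment.

*Step 4: the limit for $R_+$.* Proposition 2 and (18) give $R_+(\mu)\le\liminf_n c_+(\mu_n)$. Conversely, use $\zeta'$ to extend the maximizer for $\mu_n$ to a first-jump loss $Y\sim\mu$ whose truncation $Y_n$ is that maximizer. Then $\mathcal R(Y)\ge c_+(\mu_n)-1/n$.

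*Step 5: the limit for $R_-$.* By (18), $R_-(\mu)\ge\limsup_n c_-(\mu_n)$. If $\|\mu\|_q=\infty$, both sides of the asserted identity are infinite by Step 2. Otherwise, take $n$ large and let $W$ be the minimizer for $\mu_n$. On $\{W=1/n\}$, use $\zeta'$ to replace it by a draw from $\mu$ conditioned on $[0,1/n]$. This does not increase the risk.

Suppose that $\theta=\mu([n,\infty))>0$, and define $t_0$ by $e^{-\lambda t_0}=\theta$. By Proposition 1(a), $\{W=n\}=\{\tau_1>t_0\}$ almost surely. On this event, add a loss $Y'$ built by Step 3 from the noise after $t_0$. Its law $\mu'$ is that of $y-n$ under $\mu$ conditioned on $[n,\infty)$. The resulting loss has law $\mu$.

By (3) and (4), $\phi+D(\phi)/\psi\ge1/q$. Hence $\Gamma_{t_0}\le e^{\lambda t_0(1-1/q)}$ on $\{\tau_1>t_0\}$. Conditionally on this event, the shifted noise is a fresh copy of $N$ and the shifted $\phi$ is a distortion. Therefore

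$$
\mathcal R(\mathbf 1_{\{\tau_1>t_0\}}Y')\le2\,\theta^{1/q}\|\mu'\|_q=2\Big(\int_{[n,\infty)}(y-n)^q\mu(dy)\Big)^{1/q}.
$$

The right-hand side tends to zero as $n\to\infty$. If $\theta=0$, nothing needs to be added. Sublinearity now gives $R_-(\mu)\le\liminf_n c_-(\mu_n)$. □

### Proof of Proposition 4

Let $U$ be the upper test function of Proposition 1(b). Integrate (7), with $x=F_n$, against the conditional law of $F_{n+1}$. By (12),
$$
U(F_n)\le\mathbb E[U(F_{n+1})\mid\mathcal G_n].
$$
Hence $U(F_0)\le\int U\,d\mu=U(c_+)$. The lower bound is proved in the same way.

For sharpness, take $(h,\pi)$ from either solution in Proposition 1(a). Let $S$ be uniform, and let $Y$ have conditional law $\pi_S$. Fix $\varepsilon\in(0,1/2)$ and put $s_n=(1-\varepsilon)^n$. For $n<m$, let $\mathcal G_n$ be generated by $(S,Y)\mathbf 1_{\{S>s_n\}}$, and let $\mathcal G_m$ be generated by $(S,Y)$.

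For $n<m$, $F_n$ equals $Y$ on $\{S>s_n\}$ and a constant $f_n$ on $\{S\le s_n\}$. For $n\le m-2$, (12) reads

$$
(1-\varepsilon)L(f_{n+1},f_n)+B_n(f_n)=0,\qquad B_n(x):=\frac1{s_n}\int_{s_{n+1}}^{s_n}\!\int L(y,x)\,\pi_s(dy)\,ds.
$$

All constants below depend only on $L$, $a$, and $b$. Since $B_n=O(\varepsilon)$ and $\min L_y>0$, we have $f_{n+1}-f_n=O(\varepsilon)$. Taylor's formula then gives

$$
f_n-B_n(f_n)=f_{n+1}+O(\varepsilon^2).
$$

By (8), $h$ varies by $O(\varepsilon)$ on $[s_{n+1},s_n]$. Integrating (8) over this interval shows that $h_n=h(s_n)$ satisfies the same relation.

Let $\rho=\min(-L_h)>0$, so that $B_n'\le-\rho\varepsilon$. Subtracting the two relations gives

$$
(1+\rho\varepsilon)|f_n-h_n|\le|f_{n+1}-h_{n+1}|+C\varepsilon^2.
$$

Hence
$$
|F_0-c|\le(b-a)(1+\rho\varepsilon)^{-(m-1)}+C\varepsilon/\rho.
$$
For large $m$, choose $\varepsilon=2\ln m/(\rho m)$. Enlarging $C$ covers the remaining values of $m$. □

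### Proof of Proposition 5

The choice $\phi\equiv1$ gives the lower bound. Since $\mathbb E\Gamma_t\le1$, equality holds for deterministic $\xi$. Every $\mu$ is the occupation law of such a function.

For the upper bound, truncation and Proposition 3 reduce the problem to a law $\mu$ as in Proposition 2. Then $\xi_t\in[a,b]$ almost surely for almost every $t$.

Let $U$ be the upper test function constructed in Proposition 1. It is a maximum of convex functions, because the kernel (3) is convex in $y$. Hence $U^{-1}$ is concave. Freezing the path of $Z$ and applying Lemma 1(b) gives

$$
\mathbb E[\Gamma_t\xi_t\mid Z]\le U^{-1}\big(\mathbb E[U(\xi_t)\mid Z]\big).
$$

Average over $Z$ and against $\delta e^{-\delta t}dt$. Jensen's inequality yields $\delta V\le U^{-1}(\int U\,d\mu)=c_+(\mu)$.

For sharpness, let $Y\sim\mu$ be a first-jump loss and fix $t_0>0$. Define $\xi$ as follows.

- On $[0,t_0]$, it is a deterministic function whose law under the normalized measure $e^{-\delta t}dt$ is $\mu$.
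- For $t>t_0$ and on $\{\tau_1\le t_0\}$, it equals $Y$.
- For $t>t_0$ and on $\{\tau_1>t_0\}$, it is a deterministic function whose law under the normalized measure $e^{-\delta t}dt$ on $(t_0,\infty)$ is the conditional law of $Y$ given $\tau_1>t_0$.

This process is progressively measurable and has occupation law $\mu$. Using distortions that equal one after $t_0$, we obtain

$$
\delta V\ge e^{-\delta t_0}\,\mathcal R(Y\mathbf 1_{\{\tau_1\le t_0\}}).
$$

Let $\delta\to0$ and then $t_0\to\infty$. The right-hand side tends to $\mathcal R(Y)$. By Step 4 of the proof of Proposition 3, the supremum of $\mathcal R(Y)$ over first-jump losses with law $\mu$ is $R_+(\mu)$. □

## References

[1] H. Yoshioka, M. Tsujimura, F. Aranishi, T. Tanaka, Environmental management and restoration under unified risk and uncertainty using robustified dynamic Orlicz risk, arXiv:2306.01998.

[2] F. Bellini, R.J.A. Laeven, E. Rosazza Gianin, Robust return risk measures, Math. Financ. Econ. 12 (2018) 5–32.

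[3] F. Bellini, R.J.A. Laeven, E. Rosazza Gianin, Dynamic robust Orlicz premia and Haezendonck–Goovaerts risk measures, Eur. J. Oper. Res. 291 (2021) 438–446.

[4] P.J. Maenhout, Robust portfolio rules and asset pricing, Rev. Financ. Stud. 17 (2004) 951–983.

[5] H. Yoshioka, Y. Yoshioka, Assessing fluctuations of long-memory environmental variables based on the robustified dynamic Orlicz risk, arXiv:2312.02736.

[6] R.J.A. Laeven, E. Rosazza Gianin, M. Zullino, Geometric BSDEs, arXiv:2405.09260.

[7] M. Kupper, W. Schachermayer, Representation results for law invariant time consistent functions, Math. Financ. Econ. 2 (2009) 189–210.

[8] M. Beiglböck, S.M. Pesenti, M. Sylvestre, Adapted law invariance and time-consistent dynamic risk measures, arXiv:2607.04392.

[9] M. Xu, Z.Q. Xu, X.Y. Zhou, $g$-Expectation of distributions, arXiv:2208.06535.

[10] D. Dillenberger, Preferences for one-shot resolution of uncertainty and Allais-type behavior, Econometrica 78 (2010) 1973–2004.

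[11] J. Duraj, K. He, Dynamic information design with diminishing sensitivity over news, arXiv:1908.00084.

[12] E. Dekel, An axiomatic characterization of preferences under uncertainty: weakening the independence axiom, J. Econ. Theory 40 (1986) 304–318.

[13] M.J. Machina, "Expected utility" analysis without the independence axiom, Econometrica 50 (1982) 277–323.

[14] D. Hobson, M. Klimmek, Model-independent hedging strategies for variance swaps, Finance Stoch. 16 (2012) 611–649.

[15] E. Perkins, The Cereteli–Davis solution to the $H^1$-embedding problem and an optimal embedding in Brownian motion, in: Seminar on Stochastic Processes 1985, Birkhäuser, 1986.

[16] G. Jia, S. Peng, Jensen's inequality for $g$-convex function under $g$-expectation, arXiv:0802.0373.

[17] P. Brémaud, Point Processes and Queues: Martingale Dynamics, Springer, 1981.
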